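\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}

\title{Second-Order Inadmissibility of Empirical Likelihood in Over-Identified Instrumental Variable Models with Two or More Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-corrected empirical likelihood has the smallest higher-order variance among bias-corrected GMM and generalized empirical likelihood (GEL) estimators. We show that it is nevertheless second-order inadmissible under squared error in over-identified instrumental variable models with at least two parameters, as are all GEL estimators and iterated GMM. The data range over a compact box, and the model is linear or has a non-degenerate analytic residual that does not involve the instruments. At any distribution in a dense open set, a compactly supported correction of order $1/n$ lowers the $n^{-2}$ term of the risk by as much as desired, without raising it anywhere in the model. For linear models the conditions are sharp: no such correction exists with one parameter, under exact identification, or for uncorrected two-step GMM. Under the information-weighted loss, two parameters are enough for all these estimators to be improvable.
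\end{abstract}

\noindent \textbf{Keywords}: GMM; Empirical Likelihood; Second-Order Admissibility; Least Favorable Submodel.

\section{Introduction}

Consider a parameter $\theta \in \R^d$ determined by $k \geq d$ moment equations
\begin{equation}\label{eq0} \int \Phi(\theta,x)\, d\mu(x) = 0, \end{equation}
where $\mu$ is the otherwise unknown law of an i.i.d. sample. The generalized method of moments (GMM) of Hansen (1982), the empirical likelihood (EL) of Qin and Lawless (1994) and its generalizations (GEL) all reach the efficiency bound of Chamberlain (1987). Rochet (2010) recovers the optimality of GMM from differentiable submodels, and shows that it survives when $\Phi$ is replaced by an approximation with error $o(n^{-1/2})$. First-order theory thus leaves both the method and the small perturbations of the constraint undetermined.

The standard guide to this choice is Newey and Smith (2004). They show that the bias of EL has fewer components than that of GMM, and that EL has the smallest higher-order variance once the biases are removed. This does not tell whether the bias of EL, or a zero bias, is a good one to have. We ask whether adding a term $\hat b/n$, which amounts to using the approximate constraint $\Phi(\theta - \hat b/n,.)$, can lower the $n^{-2}$ term of the risk at some distributions and raise it at none. We only allow corrections that vanish outside a compact part of the model, so that nothing can be gained from its boundary or from infinity.

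Our main result concerns instrumental variable models with data in a compact box, either linear or with a non-degenerate analytic residual not involving the instruments. If $k > d \geq 2$, every GEL estimator, iterated GMM and every bias-corrected efficient estimator can be improved in this way under squared error. The gain can be made arbitrarily large at any given distribution of a dense open set. For linear models we obtain the following complete classification.

\begin{center}
\begin{tabular}{l|c|c|c}
Can be improved & $d=1$ & $k=d\geq 2$ & $k>d\geq 2$ \\ \hline
Squared error: & & & \\
\quad GEL, iterated GMM, bias-corrected & no & no & yes \\
\quad two-step GMM & no & no & no \\
Information-weighted loss: all of them & no & yes & yes
\end{tabular}
\end{center}

We also give a criterion for general moment functions that are polynomial in part of the data and, in every smooth model with bounded data, an explicit bias that no such correction improves. All comparisons are asymptotic and pointwise in $\mu$. The improving corrections involve moments of high order, and we make no claim about their performance in small samples.

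Second-order admissibility in parametric models was studied by Ghosh and Sinha (1981), DasGupta and Ghosh (1983) and Levit (1985), see also Brown (1979). We take from these works the reduction to a differential inequality and the principle that an admissible bias must come from a prior. The effect found here differs from that of Stein (1956), and from its versions for moment models such as Cheng et al. (2019), in that it starts in dimension two and can be confined to an arbitrarily small open set. It also differs from the modification of Fuller (1977), which is designed for the homoskedastic Gaussian model and is not compactly supported. With the information-weighted loss, it cannot occur for an unbiased efficient estimator of the full parameter of a parametric model. It becomes possible in \eqref{eq0} because the least favorable directions of two parameters do not fit together into a submodel, an obstruction known from the theory of orthogonal parameters (Cox and Reid, 1987). To exploit it, we use the idea of Gromov (1986, Section 2.3.8) that an underdetermined linear differential equation can often be solved without integration.

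Section \ref{sec2} describes the model. Section \ref{sec3} sets up the second-order comparison and identifies biases that cannot be improved. Section \ref{sec4} contains the inadmissibility results. The proofs are gathered in the Appendix.

\section{The model}\label{sec2}

The observations $X_1,...,X_n$ are independent with law $\mu$ on $\mathcal X \subset \R^q$. We write $\mu f = \int f d\mu$, and $\mu_n$ is the empirical measure. The symbols $\partial_j$ and $\nabla$ denote derivatives in $\theta$.

\begin{itemize}
\item \textbf{Assumption 1:} $\Theta \subset \R^d$ is compact, $\mathcal X$ is a product of compact intervals of positive length, and $\Phi$ is an $\R^k$-valued $C^\infty$ function on a neighborhood of $\Theta \times \mathcal X$.
\end{itemize}

The model $\M$, assumed non-empty, is the set of probability measures $\mu$ such that $\theta \mapsto \mu\Phi(\theta,.)$ has exactly one zero $\theta(\mu)$ in $\Theta$, this zero is interior, and
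$$ D = \mu(\nabla \Phi) \in \R^{k \times d}, \qquad V = \mu(\Phi\Phi^t) \in \R^{k\times k} $$
have full rank. Here and below, functions of $\theta$ are evaluated at $\theta = \theta(\mu)$. We give $\M$ the weak topology. Weak convergence of $\mu$ implies uniform convergence of $\mu\Phi(\theta,.)$ and of its derivative. Hence $\theta(.)$ is continuous, and $\M$ is open in the compact set of measures for which \eqref{eq0} has a solution in $\Theta$. In particular, $\M$ is locally compact. Set
$$ \Lambda = V^{-1}D, \quad J = D^t V^{-1} D, \quad B = J^{-1}, \quad H = B\Lambda^t, \quad P = V^{-1} - \Lambda B \Lambda^t, $$
and let $\Lambda_j$, $D_j$ be the columns of $\Lambda$, $D$. The efficiency bound is $B$ and the efficient score is $s = -\Lambda^t \Phi$.

\begin{definition} A \textit{smooth functional} on an open set $U \subset \M$ is a map of the form
\begin{equation}\label{func} g(\mu) = G\big(\theta(\mu), \mu f(\theta(\mu),.)\big), \end{equation}
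where $f = (f_1,...,f_N)$ is a finite family of $C^\infty$ functions of $(\theta,x)$ and $G$ is $C^\infty$ on an open set containing the values of its argument. A \textit{correction} is an $\R^d$-valued smooth functional with compact support in $\M$, represented with $G \in C^\infty_c(\R^{d+N})$.
\end{definition}

Let $Y_j g$ be the derivative of $g$ along a path in $\M$ with score $s_j$. It is a smooth functional, obtained by the chain rule from
\begin{equation}\label{Y} Y_j \theta_l = \mathbf 1_{\{j=l\}}, \qquad Y_j (\mu f) = \mu(\partial_j f + f s_j). \end{equation}
We write $Yg = (Y_1 g,...,Y_d g)^t$. For $d \geq 2$, we shall see that the commutator $[Y_1,Y_2]$ is the derivative along the score
\begin{equation}\label{kappa} \bar\kappa = \kappa - \mu(\kappa \Phi^t)V^{-1}\Phi, \qquad \kappa = \Lambda_1^t \partial_2 \Phi - \Lambda_2^t \partial_1 \Phi. \end{equation}
If $\bar\kappa \neq 0$ in $L^2(\mu)$, no smooth $d$-dimensional submodel through $\mu$ is least favorable at all of its points.

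\section{Efficient estimators and their corrections}\label{sec3}

\subsection{The bias of GMM and GEL}

\begin{definition} An estimator $\hat\theta$ with values in $\Theta$ is \textit{efficient with bias $\beta$} if $\beta$ is a smooth functional and, for all $\mu \in \M$,
\begin{equation}\label{eff} n\, \E \Vert \hat\theta - \theta - B\mu_n s \Vert^2 \to 0, \qquad n\, \E(\hat\theta - \theta) \to \beta(\mu). \end{equation}
\end{definition}

Fix a positive definite matrix $M$, used as the first-step weight of GMM, and let $H_M = (D^tMD)^{-1}D^tM$. We consider the biases
\begin{equation}\label{family} \beta = \alpha_1 \beta_I + \alpha_2 \beta_D + \alpha_3 \beta_V + \alpha_4 \beta_M, \qquad \alpha \in \R^4, \end{equation}
where, $\mathbf e_j$ being the canonical basis of $\R^d$,
\begin{align*}
\beta_I &= \textstyle H \big[ \mu(\nabla\Phi H \Phi) - \frac12 \sum_{j,l} B_{jl}\, \mu(\partial_j\partial_l \Phi) \big], & \beta_D &= -B\, \mu(\nabla\Phi^t P \Phi), \\
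\beta_M &= \textstyle -H \sum_j \mu\big(\partial_j(\Phi\Phi^t)\big) (H_M - H)^t \mathbf e_j, & \beta_V &= H \mu(\Phi\Phi^t P \Phi).
\end{align*}

\begin{theorem}[Theorems 4.1 and 4.2, Newey and Smith (2004)]\label{NS} The term of order $1/n$ in the stochastic expansion of the following estimators has mean $\beta/n$, with $\beta$ given by \eqref{family}.
\begin{itemize}
\item Two-step GMM: $\alpha = (1,1,1,1)$.
\item GMM iterated at least once more: $\alpha = (1,1,1,0)$.
\item GEL: $\alpha = (1,0,\alpha_3,0)$, with $\alpha_3 = 0$ for EL, $1/2$ for exponential tilting and $1$ for continuous updating.
\end{itemize}
\end{theorem}

As usual, the divergence defining GEL is taken smooth, and the number of GMM steps is fixed. Under Assumption 1, these estimators satisfy \eqref{eff}. Indeed they are bounded and, outside an event of exponentially small probability, each of them solves together with its multipliers a smooth exactly identified system of bounded estimating equations. The remainder of the expansion is therefore $O(n^{-3/2})$ in $L^2$. Subtracting a plug-in estimate of $\beta/n$ and projecting on $\Theta$ gives the bias-corrected versions, for which $\alpha = 0$. From now on, we only use \eqref{eff}.

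\subsection{Second-order comparison}

We use the risk $R_n(\hat\theta,\mu) = \E (\hat\theta - \theta)^t W (\hat\theta - \theta)$. The matrix $W$ is either constant and positive definite (\textit{squared error}) or equal to $J(\mu)$ (\textit{information-weighted loss}). For a correction $b$ of the form \eqref{func}, let $\hat b = G(\hat\theta, \mu_n f(\hat\theta,.))$. Define
$$ a_j = \mu(\Phi^t V^{-1} \partial_j \Phi), \quad \delta_l = \sum_j Y_j B_{jl}, \quad
\omega = \begin{cases} J\beta - a & \text{if } W = J, \\ J(\beta - \delta) - a & \text{if $W$ is constant.} \end{cases} $$

\begin{lemma}\label{risk} Suppose that Assumption 1 holds. Let $\hat\theta$ be efficient with bias $\beta$, let $b$ be a correction and set $g = BWb$. For all $\mu \in \M$,
$$ n^2 \big[ R_n(\hat\theta + \hat b/n,\mu) - R_n(\hat\theta,\mu) \big] \to \Delta_b(\mu) := 2Lg + g^t J W^{-1} J g, $$
where $Lg = \sum_j L_j g_j$ and $L_j = Y_j + a_j + \omega_j$.
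\end{lemma}

\begin{definition} The estimator $\hat\theta$ is \textit{locally admissible} if $b = 0$ is the only correction such that $\Delta_b \leq 0$ on $\M$. It is \textit{generically improvable} if there is a dense open set $\mathcal G \subset \M$ with the following property. For every compact $\mathcal K \subset \mathcal G$, open $U \supset \mathcal K$, $\mu_* \in \mathcal K$ and $C_* > 0$, some correction $b$ supported in $U$ satisfies
$$ \Delta_b \leq 0 \text{ on } \M, \qquad \Delta_b < 0 \text{ on } \mathcal K, \qquad \Delta_b(\mu_*) \leq -C_*. $$
\end{definition}

A generically improvable estimator is second-order inadmissible in the usual sense. Local admissibility is a property of the bias alone. It does not rule out a reduction of the higher-order variance, nor an improvement without compact support.

In a parametric model indexed by $\theta$, with $W = J$ and $\beta = 0$, the same calculation gives $\Delta_b = 2\sum_j \partial_j b_j + b^tJb$. Its integral is positive for any non-zero $b$ with compact support, so no improvement is possible in any dimension. The next result is the counterpart of this argument for moment models.

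\begin{theorem}[Locally admissible biases]\label{adm} Suppose that Assumption 1 holds and let $\hat\theta$ be efficient with bias $\beta$. If $d = 1$, or if $\omega = Yh$ for a smooth functional $h$ on $\M$, then $\hat\theta$ is locally admissible.
\end{theorem}

Replacing $\beta$ by $\beta - B\omega$ thus always gives a locally admissible bias. The condition $\omega = Yh$ says that $\beta$ is formally Bayes for the improper Dirichlet prior, restricted to the moment equations and reweighted by $e^h \det V$. Priors of this type appear in Chamberlain and Imbens (2003) and Bornn et al. (2019). If $\nabla\Phi$ does not depend on $x$, as in minimum distance models, then $a = 0$ and a zero bias is locally admissible for $W = J$.

\section{Improving on efficient estimators}\label{sec4}

We first give a criterion for generic improvability that only requires computing leading terms of polynomials.

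\begin{itemize}
\item \textbf{Assumption 2:} The observation splits as $x = (u,y)$, where $y$ may be absent, and $\Phi$ is a polynomial in $u$ of degree at most $p$, for some $p \geq 1$.
\end{itemize}

If $\xi$ is a polynomial in $u$ of degree at most $p$, let $\xi^\circ$ be its homogeneous part of degree $p$. We say that a smooth functional has \textit{order $m$} if it has a representation \eqref{func} in which the $f_i$ are polynomials in $u$ of degree at most $mp$. Thus $D$ has order 1, while $V$, $\Lambda$ and $a$ have order 2. For $m \geq 2$ and $\mu$ with support $\mathcal X$, the \textit{symbol} $\sigma_m(g)$ is the homogeneous part of degree $mp$ in $u$ of
$$ \dot g = \sum_i \frac{\partial G}{\partial (\mu f_i)}\, f_i(\theta,.). $$
It does not depend on the representation (Lemma \ref{calc}).

\begin{theorem}[General criterion]\label{crit} Suppose that Assumptions 1 and 2 hold with $d \geq 2$, and let $\hat\theta$ be efficient with bias $\beta$. Assume that $\omega' = \omega - Yh$ has order $m \geq 2$ for some smooth functional $h$ on $\M$, and set
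$$ \Sigma = s_1^\circ\, \sigma_m(\omega'_2) - s_2^\circ\, \sigma_m(\omega'_1). $$
If the measures with support $\mathcal X$ at which $s_1^\circ\, \bar\kappa^\circ\, \Sigma$ is not identically zero on $\mathcal X$ are dense in $\M$, then $\hat\theta$ is generically improvable.
\end{theorem}

For instance, take the unrestricted affine model $\Phi = x_0 + \sum_j \theta_j x_j$, with $u = x = (x_0,...,x_d) \in \R^{k(d+1)}$, $W = J$ and $\beta = 0$. Up to polynomials in $\Phi$, we have $\bar\kappa = \Lambda_1^t x_2 - \Lambda_2^t x_1$ and $\Sigma = \Phi^t V^{-1}(s_2 x_1 - s_1 x_2)$. Since $\Phi$, $x_1$ and $x_2$ are independent variables, the criterion is met.

We now turn to instrumental variable models.

\begin{itemize}
\item \textbf{Assumption 3:} $\Phi(\theta,x) = z \rho(\theta,x)$ with $z \in \R^k$ and $\rho$ real, in one of the following cases.
\begin{description}
\item[(a)] \textit{Linear model.} $\rho = w_0 - w^t\theta$, where each of the vectors $z$ and $w$ consists of distinct entries of $(1,x)$, and $w_0$ is an entry of $x$ belonging to neither.
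\item[(b)] \textit{Nonlinear model.} $x = (u,y)$, $z = u$ or $z = (1,u)$, and $\rho = \rho(\theta,y)$ is analytic in $y$. For all $\theta$, the functions $\rho, \partial_1\rho,...,\partial_d\rho$ are linearly independent, and $\rho^2$ is not a linear combination of them and of $1$.
\end{description}
\end{itemize}

In case (a), $z$ and $w$ may overlap, which allows for an intercept, exogenous regressors and least squares. Case (b) includes the Euler equation $\rho = \theta_1 y_1 y_2^{-\theta_2} - 1$ of Hansen and Singleton (1982), with $\theta_1, y_1, y_2 > 0$. For a bias of the form \eqref{family}, set
$$ \gamma = (\gamma_1,\gamma_2) = (2\alpha_3 - \alpha_2 - 1, \ \alpha_1 - 2\alpha_3 + 2\alpha_4 - 1). $$

\begin{theorem}[Inadmissibility]\label{main} Suppose that Assumptions 1 and 3 hold with $d \geq 2$. An efficient estimator with bias \eqref{family} is generically improvable in each of the following cases:
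\begin{description}
\item[(i)] $W = J$;
\item[(ii)] $W$ is constant, $k > d$ and $\gamma \neq 0$.
\end{description}
\end{theorem}

Bias-corrected estimators have $\gamma = (-1,-1)$, GEL estimators have $\gamma = (2\alpha_3 - 1, -2\alpha_3)$ and iterated GMM has $\gamma = (0,-2)$. None of these vanishes, whatever the divergence. On the other hand, two-step GMM has $\gamma = 0$. In the linear model, every case left out by the theorem is a true exception.

\begin{corollary}[Linear models]\label{lin} Suppose that Assumptions 1 and 3(a) hold. An efficient estimator with bias \eqref{family} is locally admissible if $d = 1$, or if $W$ is constant and either $k = d$ or $\gamma = 0$. In all other cases, it is generically improvable.
\end{corollary}

Thus, in a linear model with $k > d \geq 2$ and squared error, two-step GMM is the only estimator of Theorem \ref{NS} with a locally admissible bias. Iterating it, or removing its bias, destroys this property.

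\section{Appendix}

\subsection{Technical lemmas}

Assumption 1 holds throughout. We say that $\mu$ has full support if its support is $\mathcal X$.

\begin{lemma}\label{dense} The measures with finite support are dense in $\M$, and so are the measures with full support.
\end{lemma}

\noindent \textit{Proof.} By Carath\'eodory's theorem, the integrals under $\mu$ of finitely many continuous functions, including $\Phi(\theta(\mu),.)$, are reproduced by a finitely supported probability measure. This is the device of Chamberlain (1987). Next, if $\nu$ is the uniform law on $\mathcal X$ and $\epsilon > 0$ is small, $(1 - \epsilon - \epsilon\, \Phi^t V^{-1} \nu\Phi)\mu + \epsilon\nu$ has full support and satisfies \eqref{eq0} at $\theta(\mu)$. Both approximations eventually belong to $\M$, by the openness noted in Section \ref{sec2}.\\

Call \textit{field} a pair $T = (v,\xi)$, where $v \in \R^d$ is constant and $\xi = \sum_i c_i(\mu) \xi_i(\theta,.)$ is a finite sum, with smooth functionals $c_i$ and $C^\infty$ functions $\xi_i$, such that
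\begin{equation}\label{tang} \mu\xi = 0, \qquad Dv + \mu(\Phi\xi) = 0. \end{equation}
By \eqref{tang}, there is $\lambda_\epsilon = O(\epsilon^2)$ such that $(1 + \epsilon\xi + \lambda_\epsilon^t\Phi(\theta + \epsilon v,.))\mu$, once normalized, lies in $\M$ with parameter $\theta + \epsilon v$. Let $Tg$ be the derivative of $g$ along this path. It is given by the chain rule and by
$$ T\theta = v, \qquad T(\mu f) = \mu(v^t\nabla f + f\xi). $$
In particular, $Y_j = (\mathbf e_j, s_j)$. Under Assumption 2, we say that $T$ has order $m'$ if the $\xi_i$ are polynomials in $u$ of degree at most $p$ and the $c_i$ have order $m'$.

\begin{lemma}\label{calc} (i) The commutator of $T = (v,\xi)$ and $T' = (v',\xi')$ is the field $(0, T\xi' - T'\xi)$, where $T$ acts on $\mu \mapsto \xi'(x)$ for each fixed $x$. In particular, $[Y_1,Y_2] = (0,\bar\kappa)$.

\noindent (ii) Under Assumption 2, symbols do not depend on the representation. If $g$ has order $m \geq 2$ and $T$ has order $m'$, then $Tg$ has order $\max(m+1,m')$. If moreover $m' \leq m$, then $\sigma_{m+1}(Tg) = \xi^\circ \sigma_m(g)$.
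\end{lemma}

\noindent \textit{Proof.} (i) We have
$$ TT'(\mu f) = \mu(f\, T\xi') + \mu\big( v^t \nabla^2 f\, v' + \xi\, v'^t\nabla f + \xi' v^t \nabla f + f\xi\xi' \big), $$
and the last term is symmetric in $T,T'$. Since a commutator obeys the chain rule, the formula follows. Taking $f = 1$ and $f = \Phi$ gives \eqref{tang}. Finally, $Y_1s_2 - Y_2s_1$ is $\kappa$ plus a linear combination of the entries of $\Phi$. It is orthogonal to $\Phi$ by \eqref{tang}, so it equals $\bar\kappa$.

(ii) Suppose that $g$ vanishes near a measure $\mu$ with full support. Differentiating along $(1 + \epsilon\xi)\mu$ gives $\mu(\dot g\xi) = 0$ for all bounded $\xi$ orthogonal to $1$ and $\Phi$. Hence $\dot g$ lies in the span of $1$ and $\Phi$, and has no part of degree $mp > p$. This proves the first claim. Now
$$ Tg = v^t \nabla_\theta G + \sum_i \frac{\partial G}{\partial(\mu f_i)} \Big[ v^t \mu(\nabla f_i) + \sum_l c_l\, \mu(f_i\xi_l) \Big], $$
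which has the stated order. If $m' \leq m$, only the integrals $\mu(f_i\xi_l)$ can have degree $(m+1)p$, and they contribute the top part of $\dot g\xi$.\\

For a finite set $S = \{x_1,...,x_N\} \subset \mathcal X$, let $\M_S$ be the set of measures $\mu = \sum_i p_i\delta_{x_i} \in \M$ with all $p_i = e^{\eta_i}$ positive. In the coordinates $(\theta,\eta)$, it is an open part of the zero set of
$$ \textstyle \Psi(\theta,\eta) = \big( \sum_i p_i\Phi(\theta,x_i), \ \sum_i p_i - 1 \big). $$
As $V$ is invertible, $\Psi$ is a submersion there. Hence $\M_S$ is a manifold, and all fields are tangent to it. We equip it with the smooth measure
$$ d\pi_S = \det V \ \delta_0(\Psi)\, d\theta\, d\eta, $$
where $\delta_0(\Psi)\, d\theta\, d\eta$ is the surface measure divided by the Jacobian of $\Psi$. We write $\dv$ for the divergence with respect to $\pi_S$.

\begin{lemma}\label{div} On every $\M_S$, $\dv Y_j = a_j$.
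\end{lemma}

\noindent \textit{Proof.} Extend $D$, $V$ and $\Lambda$ to a neighborhood of $\M_S$ by the same sums over $i$. Extend $Y_j$ by $\dot\theta = \mathbf e_j$, $\dot\eta_i = -\Lambda_j^t\Phi(\theta,x_i)$. Then $Y_j\Psi = (0, -\Lambda_j^t\sum_i p_i\Phi(\theta,x_i))$. This is of the form $A\Psi$ for a matrix $A$ with zero trace. The divergence with respect to $\delta_0(\Psi)\, d\theta\, d\eta$, which is the Euclidean divergence minus $\operatorname{tr} A$, is thus
$$ -\sum_i \Phi^t(\theta,x_i) \frac{\partial\Lambda_j}{\partial\eta_i} = -\mu\big( \Phi^tV^{-1}(\partial_j\Phi + \Phi s_j) \big) = -a_j - \mu(s_j \Phi^tV^{-1}\Phi). $$
It remains to add $Y_j\log\det V = 2a_j + \mu(s_j\Phi^tV^{-1}\Phi)$.\\

The next lemma is the main step. It solves $Lg = f$ by differentiating $f$, so that the solution vanishes wherever $f$ vanishes identically.

\begin{lemma}\label{inv} Under the assumptions of Theorem \ref{crit}, every non-empty open set $U \subset \M$ contains a non-empty open set $U'$ with the following property. There is an $\R^d$-valued differential operator $\mathcal I$, polynomial in $Y_1,Y_2$ with coefficients that are smooth functionals on $U'$, such that $L\mathcal I f = f$ for all smooth functionals $f$ on $U'$.
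\end{lemma}

\noindent \textit{Proof.} Replacing $\omega$ by $\omega - Yh$ conjugates $L$ by $e^h$, so we may assume that $\omega = \omega'$.

\textit{Step 1.} To each iterated commutator $T$ of $Y_1,Y_2$, we associate the same commutator $L_T$ of $L_1,L_2$, and a functional $\tau_T$ defined recursively by
$$ \tau_{Y_j} = \omega_j, \qquad \tau_{[T,T']} = T\tau_{T'} - T'\tau_T. $$
Lemma \ref{div} and the identity $\dv [T,T'] = T \dv T' - T' \dv T$ give, by induction,
\begin{equation}\label{LT} L_T f = \dv(fT) + \tau_T f \quad \text{on every } \M_S. \end{equation}

\textit{Step 2.} Let $Z = [Y_1,Y_2]$, $Z_0 = [Y_1,Z]$ and $Z_r = [Z,Z_{r-1}]$ for $r \geq 1$. The fields $Y_j$ and $Z = (0,\bar\kappa)$ have order 2. By Lemma \ref{calc}, $Z_0$ has order 3, and its score is a combination of the entries of $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$. Since $Z$ and the $Z_r$ leave $\theta$ fixed, the later commutators only differentiate coefficients. Therefore every $Z_r$ has $v = 0$, and its score is a combination of this same finite list of functions, with a vector of coefficients $\nu_r(\mu)$ of order $r + 3$.

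By the same lemma, $\tau_Z = Y_1\omega_2 - Y_2\omega_1$ has order $m+1$ and symbol $\Sigma$. Next, $\tau_{Z_0} = Y_1\tau_Z - Z\omega_1$ has order $m+2$ and symbol $s_1^\circ\Sigma$. For $r \geq 1$, we have $\tau_{Z_r} = Z\tau_{Z_{r-1}} - Z_{r-1}\tau_Z$, where the last term has order $\max(m+2,r+2) < m+r+2$. So $\tau_{Z_r}$ has order $m+r+2$, and
\begin{equation}\label{symb} \sigma_{m+r+2}(\tau_{Z_r}) = (\bar\kappa^\circ)^r s_1^\circ\, \Sigma. \end{equation}

\textit{Step 3.} The vectors $\nu_r$ have a fixed dimension. Let $r^* \geq 0$ be the smallest integer such that $\nu_0,...,\nu_{r^*}$ are linearly dependent at every point of $U$. On a non-empty open subset $U_1$, the vectors $\nu_r$ with $r < r^*$ are independent. The least squares formula then gives smooth functionals $t_r$ of order $r^*+3$ on $U_1$, with $t_{r^*} = 1$, such that $\sum_{r \leq r^*} t_rZ_r = 0$. By \eqref{LT},
\begin{equation}\label{chi} \sum_{r \leq r^*} L_{Z_r}(t_rf) = \chi f, \qquad \text{where } \chi = \sum_{r \leq r^*} t_r\tau_{Z_r}. \end{equation}
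This holds on every $\M_S \cap U_1$, hence on $U_1$ by Lemma \ref{dense} and continuity.

Because $m \geq 2$, all terms of $\chi$ other than $\tau_{Z_{r^*}}$ have order $m + r^* + 1$. The symbol of $\chi$ is therefore given by \eqref{symb} with $r = r^*$, and it is non-zero at some measure with full support in $U_1$. Thus $U' = \{\mu \in U_1 : \chi \neq 0\}$ is not empty. Expanding the commutators, each $L_{Z_r}$ can be written $L_1A_{1r} + L_2A_{2r}$, where the $A_{jr}$ are polynomials in $L_1,L_2$. By \eqref{chi}, we can take $(\mathcal If)_j = \sum_r A_{jr}(t_rf/\chi)$ for $j = 1,2$, and $(\mathcal If)_j = 0$ for $j > 2$.\\

Under Assumption 3, let $\rho_j = \partial_j\rho$ and $\ell = \Lambda^tz$, so that $s = -\ell\rho$ and $\kappa = \ell_1\rho_2 - \ell_2\rho_1$. Define
$$ a^\parallel_j = \mu(\rho\rho_j\, \ell^tB\ell), \qquad a^\perp_j = \mu(\rho\rho_j\, z^tPz), \qquad e_j = \mu(\rho\, \ell_j \nabla\rho^tHz). $$
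We write $\doteq$ for equality up to a smooth function of $(V, D, \mu\nabla^2\Phi)$ that vanishes when $\mu\nabla^2\Phi = 0$. We write $\simeq$ when a term $Yh$ is also allowed.

\begin{lemma}\label{om} Under Assumption 3, for a bias of the form \eqref{family},
$$ \omega \simeq -a^\parallel + \gamma_1a^\perp + (\gamma_2 + 1)e \ \text{ if } W = J, \qquad \omega \simeq \gamma_1a^\perp + \gamma_2e \ \text{ if $W$ is constant}. $$
If $k = d$, then $a^\perp = 0$ and $e \simeq 0$.
\end{lemma}

\noindent \textit{Proof.} Set $c^\parallel_j = \mu(\rho^3\ell_j\, \ell^tB\ell)$ and $c^\perp_j = \mu(\rho^3\ell_j\, z^tPz)$, and define $e^M$ as $e$ with $H_M$ in place of $H$. As $z^tV^{-1}z = \ell^tB\ell + z^tPz$ and $JH = \Lambda^t$, the definitions give
$$ a = a^\parallel + a^\perp, \quad J\beta_I \doteq e, \quad J\beta_D = -a^\perp, \quad J\beta_V = c^\perp, \quad J\beta_M = 2e - 2e^M. $$
By \eqref{Y}, $Y_jD_l \doteq -\mu(z\rho\rho_l\ell_j)$ and $Y_jV = \mu(zz^t(2\rho\rho_j - \rho^3\ell_j))$. Hence
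$$ Y_jJ_{il} \doteq \mu\big( \rho^3\ell_i\ell_j\ell_l - \rho(\rho_i\ell_j\ell_l + \rho_l\ell_i\ell_j + 2\rho_j\ell_i\ell_l) \big). $$
Using $B\ell = Hz$ and $-(J\delta)_i = \sum_{j,l} B_{jl} Y_jJ_{il}$, we obtain
\begin{align*}
Y\log\det J &\doteq c^\parallel - 2a^\parallel - 2e, & Y\log\det V &= 2a^\parallel + 2a^\perp - c^\parallel - c^\perp, \\
Y\log\det(D^tMD) &\doteq -2e^M, & -J\delta &\doteq c^\parallel - a^\parallel - 3e.
\end{align*}
Thus $c^\parallel \simeq 2a^\parallel + 2e$, $c^\perp \simeq 2a^\perp - 2e$, $e^M \simeq 0$ and $-J\delta \simeq a^\parallel - e$. Substituting in the definition of $\omega$ gives both formulas. If $k = d$, then $P = 0$ and $H_M = H$.

\subsection{Proofs}

\noindent \textbf{Proof of Lemma \ref{risk}:} The quantity under study equals
$$ 2n\, \E(\hat\theta - \theta)^tWb + 2n\, \E(\hat\theta - \theta)^tW(\hat b - b) + \E\, \hat b^tW\hat b. $$
The first term tends to $2\beta^tWb$ and the last one to $b^tWb$. Let $G_\theta$ and $G_f$ be the partial derivatives of $G$. By the delta method, $\sqrt n(\hat b - b - \mu_n\varphi) \to 0$ in probability, with
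$$ \varphi = G_f(f - \mu f) + (G_\theta + G_f\, \mu\nabla f)Bs. $$
The convergence also holds in $L^2$. Indeed, $\sqrt n\Vert\hat b - b\Vert$ is at most a multiple of $\sqrt n\Vert\hat\theta - \theta\Vert + \sqrt n\Vert\mu_nf - \mu f\Vert$, which is uniformly square integrable by \eqref{eff}. Since $\mu(ss^t) = J$, \eqref{Y} gives $\mu(s_j\varphi_l) = Y_jb_l$. The middle term therefore tends to $2\sum_{j,l}(BW)_{jl}Y_jb_l$. This is $2\sum_jY_jg_j$ if $W = J$, and $2\sum_jY_jg_j - 2\delta^tJg$ if $W$ is constant. We conclude with $Wb = Jg$.\\

\noindent \textbf{Proof of Theorem \ref{adm}:} Let $b$ be a correction with compact support $\mathcal C$ and $\Delta_b \leq 0$, and let $g = BWb$. By Lemma \ref{dense}, it suffices to show that $g = 0$ on every $\M_S$.

Suppose first that $d = 1$. Along an integral curve of $Y_1$ in $\M_S$, $\theta$ increases at unit speed, and $\eta$ has bounded speed as long as the curve is in $\mathcal C$. The curve must therefore leave $\mathcal C$ in both directions. Since $Lg \leq 0$, the function $g\exp\int(a + \omega)\, d\theta$ is non-increasing along it. It vanishes at both exits, so it is zero in between.

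Suppose now that $\omega = Yh$. We use a stepwise Bayes argument, in the spirit of Meeden et al. (1985). If the claim is false, choose a set $S$ of minimal size such that $g$ is not identically zero on $\M_S$. Let $\mu \in \M_S \cap \mathcal C$ have a small weight $p_i$. Remove the atom $x_i$, multiply by $1 + \lambda^t\Phi$ with $\lambda = O(p_i)$ chosen to restore \eqref{eq0} at the same $\theta$, and normalize. As $\mathcal C$ is compact, this gives a measure of $\M_{S\setminus\{x_i\}}$ within $O(p_i)$ of $\mu$ in total variation, uniformly in $\mu$. The correction vanishes at that measure, whence
$$ \Vert g \Vert \leq C\min_ip_i = Ce^{-\Vert\eta\Vert_\infty} \quad \text{on } \M_S. $$
On $\M_S \cap \mathcal C$, the differential of $\Psi$ is uniformly surjective, because $\Phi$ and $V^{-1}$ are bounded. The derivatives of $\Psi$ are also bounded near this set. By the implicit function theorem, the part of $\M_S \cap \mathcal C$ lying in any unit cube has bounded $\pi_S$-measure. So $\pi_S(\mathcal C \cap \{\Vert\eta\Vert \leq r\})$ grows at most polynomially in $r$, and $g$ is $\pi_S$-integrable.

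By Lemma \ref{div}, $e^hLg = \dv(e^h\sum_jg_jY_j)$. Let $\zeta_r = \zeta(\eta/r)$, where $\zeta \geq 0$ is smooth, has compact support and equals 1 near the origin. Integrating by parts,
$$ 0 \geq \int \zeta_re^h\Delta_b\, d\pi_S = \int \zeta_re^hg^tJW^{-1}Jg\, d\pi_S - 2\int e^hg^t\, Y\zeta_r\, d\pi_S. $$
The last term is $O(1/r)$. Letting $r \to \infty$ gives $g = 0$ on $\M_S$, a contradiction.\\

\noindent \textbf{Proof of Theorem \ref{crit}:} Let $\mathcal G$ be the union of all open sets $U'$ with the property of Lemma \ref{inv}. It is open and dense. Fix $\mathcal K$, $U$ and $\mu_*$.

Call \textit{cutoff} a non-negative $C_c^\infty$ function of finitely many polynomial moments of $\mu$ that has compact support in $\M$. These moments generate the topology, so every neighborhood of a point contains the support of a cutoff equal to 1 at that point. The product of a cutoff by a smooth functional defined near its support has a representation \eqref{func} with $G \in C_c^\infty$. To see this, multiply by a bump function equal to 1 on the compact set of arguments attained on the support.

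Cover $\mathcal K$ by finitely many sets $\{\phi_i > 0\}$, where $\phi_i$ is a cutoff supported in $U$ and in the domain of an operator $\mathcal I_i$ from Lemma \ref{inv}. Let $N \geq 1$ bound the number of derivatives in these operators, and set
$$ f = \sum_i\phi_i^{2N}, \qquad g^{(0)} = -\sum_i\mathcal I_i\phi_i^{2N}. $$
Every term of $\mathcal I_i\phi_i^{2N}$ contains the factor $\phi_i^N$. Therefore
\begin{equation}\label{g0} Lg^{(0)} = -f, \qquad \Vert g^{(0)}\Vert^2 \leq Cf. \end{equation}

A small multiple of $g^{(0)}$ already gives an improvement. To make the gain large at $\mu_*$, let $\vartheta \in \R^d$ have the same first two coordinates as $\theta - \theta(\mu_*)$, the others being zero. For $0 < \varsigma < 1$ and $A = 3(1 + \operatorname{diam}(\Theta)^2)$, define
$$ r = \Vert\vartheta\Vert^2 + \varsigma, \qquad \psi = \frac{\vartheta}{r\log(A/r)}, \qquad \Gamma = \frac{1}{\sqrt r\log(A/r)}. $$
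Then $\Vert\psi\Vert \leq \Gamma$ and, as $\log(A/r) \geq 1$,
$$ \sum_jY_j\psi_j = \sum_j\partial_j\psi_j = \frac{2\big(\varsigma\log(A/r) + \Vert\vartheta\Vert^2\big)}{r^2\log^2(A/r)} \geq 2\Gamma^2. $$
Let $\phi \leq 1$ be a cutoff supported in $\{f > 0\}$ with $\phi(\mu_*) = 1$, and let $g^{(1)} = -\phi^2\psi$. Since $f$ is bounded away from zero on the support of $\phi$, there are constants $C$ and $C_1 \geq 1$, independent of $\varsigma$, such that
\begin{equation}\label{g1} Lg^{(1)} \leq -2\phi^2\Gamma^2 + C\phi\Gamma \leq -\phi^2\Gamma^2 + C_1f, \qquad \Vert g^{(1)}\Vert^2 \leq \phi^2\Gamma^2. \end{equation}
Take $g = \epsilon(2C_1g^{(0)} + g^{(1)})$ and $b = (BW)^{-1}g$, which is a correction supported in $U$. By \eqref{g0} and \eqref{g1},
$$ \Delta_b \leq (-2\epsilon + C_2\epsilon^2)(f + \phi^2\Gamma^2) \quad \text{on } \M, $$
with $C_2$ independent of $\varsigma$. For $\epsilon = 1/C_2$, we get $\Delta_b \leq 0$ on $\M$ and $\Delta_b < 0$ on $\mathcal K$. Finally, $\Delta_b(\mu_*) \leq -\epsilon/(\varsigma\log^2(A/\varsigma))$, which tends to $-\infty$ as $\varsigma \to 0$.\\

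\noindent \textbf{Proof of Theorem \ref{main}:} Assumption 2 holds with $u = x$ and $p = 2$ in case (a), and with $p = 1$ in case (b). By Lemma \ref{om}, we may apply Theorem \ref{crit} with $m = 2$. In case (a), number the parameters so that $w_2$ is not the constant. A circle on $z$, $w$, $\ell$, $\rho$ or $\rho_j$ means that the constant entry of $z$ and $w$, if any, is replaced by 0. If $z$ has a constant entry, let $\iota \in \R^k$ be the corresponding basis vector and $E = \iota^\perp$. Otherwise, let $E = \R^k$. Then $z^\circ$ ranges over a set with non-empty interior in $E$. All the functions below are analytic on $\mathcal X$, so it suffices to show that $s_1^\circ$, $\bar\kappa^\circ$ and $\Sigma$ are each non-zero.

\textit{Step 1: a dense set of measures.} We claim that the measures with full support satisfying the following conditions are dense.
\begin{description}
\item[(G1)] All entries of $\Lambda_1$ are non-zero.
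\item[(G2)] If $k > d$ and $z$ has a constant entry, $D^t\iota \neq 0$ and $\iota \notin \operatorname{range}\Lambda$.
\end{description}
Start from a measure with full support, and use perturbations $(1 + \xi)\mu$ with $\xi$ small, bounded and orthogonal to $1$ and $\Phi$. These leave $\theta$ unchanged. If $D^t\iota = \mu\nabla\rho = 0$, then $\rho_2$ is not in the span of $1$ and $\Phi$, as it has mean zero and is not in the span of $\Phi$. A perturbation thus makes $\mu\rho_2$ non-zero. Next, the distinct entries of $zz^t\rho^2$ are linearly independent modulo the span of $1$, $\Phi$ and $\nabla\Phi$. This is seen from the coefficient of $w_0^2$ in case (a), and from the condition on $\rho^2$ in case (b). We can therefore move $V$ over an open set of symmetric matrices while keeping $D$ fixed. For generic $V$, the vector $V^{-1}D_1$ has no zero entry and, if $k > d$, $V\iota \notin \operatorname{range}D$. This proves the claim.

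If $k > d$, (G2) implies that $E$ is not contained in $\operatorname{range}D = \ker P$. The form $\zeta \mapsto \zeta^tP\zeta$ is then non-zero on $E$.

\textit{Step 2: the factors $s_1^\circ$ and $\bar\kappa^\circ$.} By (G1), $\ell_1^\circ \neq 0$, so $s_1^\circ = -\ell_1^\circ\rho^\circ \neq 0$. Moreover,
\begin{equation}\label{key} \kappa^\circ Q(z^\circ) - \rho^\circ R(z^\circ) \neq 0 \quad \text{for all polynomials $Q,R$ with $Q$ non-zero on } E. \end{equation}
In case (b), fix $u$ such that $\ell_1^\circ Q(z^\circ) \neq 0$ and use the independence of $\rho,\rho_1,\rho_2$. In case (a), if the expression were zero, the coefficient of $w_0$ would give $R(z^\circ) = 0$, and then $\kappa^\circ = 0$, that is, $\ell_1^\circ w_2 = \ell_2^\circ w_1^\circ$. By unique factorization, $\ell_1^\circ$ and $\ell_2^\circ$ would be non-zero multiples of $w_1$ and $w_2$ respectively. So $w_2$ would be an instrument with zero coefficient in $\Lambda_1$, contradicting (G1). Taking $Q = 1$ in \eqref{key} gives $\bar\kappa^\circ \neq 0$.

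\textit{Step 3: the factor $\Sigma$.} The integrals of order 2 on which $\omega'$ depends are $V$ and $C_j = \mu(zz^t\rho\rho_j)$. The dependence on $V$ contributes to $\sigma_2(\omega'_j)$ the product of $(\rho^\circ)^2$ by a quadratic form in $z^\circ$. The dependence on the $C_l$ contributes the top parts of the integrands of $a_j^\parallel$, $a_j^\perp$ and $e_j$. The integrand of $e_j$ is $\ell_j$ times a factor independent of $j$, so it cancels in $\Sigma$. Hence
$$ \Sigma = -(\rho^\circ)^2\big[ \kappa^\circ Q(z^\circ) - \rho^\circ R(z^\circ) \big], $$
where $R$ is a cubic form and
$$ Q(\zeta) = \gamma_1\zeta^tP\zeta - \zeta^t\Lambda B\Lambda^t\zeta \ \text{ if } W = J, \qquad Q(\zeta) = \gamma_1\zeta^tP\zeta \ \text{ if $W$ is constant}. $$
If $W = J$, choose $v \neq 0$ with $Dv \in E$, which is possible since $d \geq 2$. Then $Q(Dv) = -v^tJv \neq 0$. If $W$ is constant, $k > d$ and $\gamma_1 \neq 0$, then $Q$ is non-zero on $E$ by Step 1. In both situations, \eqref{key} gives $\Sigma \neq 0$.

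\textit{Step 4: the remaining case.} Let $W$ be constant, $k > d$, $\gamma_1 = 0$ and $\gamma_2 \neq 0$. Now $\Sigma = (\rho^\circ)^3R(z^\circ)$, and we compute $R$. We have $e_i = \sum_j\Lambda_i^tC_jH^t\mathbf e_j$. When $V$ moves in the direction $\zeta\zeta^t$, the derivatives of $\Lambda_i$ and $H^t$ are $-V^{-1}\zeta(\Lambda_i^t\zeta)$ and $-P\zeta(H\zeta)^t$ respectively. The first one again cancels in $\Sigma$. Setting $\lambda = (\Lambda_1^t\zeta)\Lambda_2 - (\Lambda_2^t\zeta)\Lambda_1$, the second one gives
$$ R(\zeta) = \gamma_2\, \mu f_\zeta + R_0(\zeta), \qquad f_\zeta = \rho\, (\nabla\rho^tH\zeta)\, (z^t\lambda)\, (z^tP\zeta), $$
where $R_0$ depends only on $V$, $D$ and $\mu\nabla^2\Phi$.

Fix $\zeta \in E$ with $\Lambda_1^t\zeta \neq 0$ and $\zeta^tP\zeta \neq 0$. Then $H\zeta \neq 0$. Also, $\lambda$ is a non-zero element of $\operatorname{range}\Lambda$, so by (G2) it is not a multiple of $\iota$. Thus $(z^t\lambda)(z^tP\zeta)$ has degree exactly 2. It follows that $f_\zeta$ is not in the span of $1$, $\Phi$, $\nabla\Phi$, $\nabla^2\Phi$ and $\Phi\Phi^t$. In case (a), use $\rho$ as a variable in place of $w_0$: the coefficient of $\rho$ has degree at least 2 in $f_\zeta$, and at most 1 in the span. In case (b), comparing the parts of degree 2 in $u$ would make $\nabla\rho^tH\zeta$ proportional to $\rho$, which is excluded.

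An arbitrarily small perturbation $(1 + \xi)\mu$ therefore changes $\mu f_\zeta$ while leaving $\theta$, $V$, $D$ and $\mu\nabla^2\Phi$ unchanged. It preserves (G1) and (G2), and it can be chosen so that $R(\zeta) \neq 0$. The condition of Theorem \ref{crit} thus holds on a dense set in this case too.\\

\noindent \textbf{Proof of Corollary \ref{lin}:} In the linear model $\nabla^2\Phi = 0$, so $\simeq$ is equality up to a term $Yh$. If $W$ is constant and either $k = d$ or $\gamma = 0$, Lemma \ref{om} gives $\omega = Yh$. Theorem \ref{adm} covers these cases and the case $d = 1$. Theorem \ref{main} covers all the others.

\end{document}
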